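# Multivariate Regression Splines: A Short Proof of the Rates of Convergence

Claude

*Autonomous unpublished manuscript*

Let $\mu^*$ be the best mean square approximation to a regression function by a prescribed sum of functions of at most $d$ variables each. Stone (1991) showed that, when the ANOVA components of $\mu^*$ have smoothness $p$, least squares with tensor product splines estimates $\mu^*$ and each of its components at the $L_2$ rate $n^{-p/(2p+d)}$. We give a short, self-contained proof of this theorem and of the accompanying results on identifiability, variance and bias. The proof rests on an identity that recovers the terms of any sum of splines from the sum itself and from the amounts by which the terms fail to be empirically orthogonal to lower order terms. It allows more knots than the original proof and applies to every $p>0$.

*AMS subject classifications.* Primary 62G08; secondary 62G20.

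*Key words and phrases.* ANOVA decomposition, hierarchical orthogonality, tensor product splines, rate of convergence.

## 1. Introduction

Let $\mu$ be the regression function of a response $Y$ on a vector $\mathbf X$ of $M$ predictors. When $M$ is large, it is common to fit a sum of functions of a few variables each. With $M=3$, for instance, one might fit splines of the form

$$g(\mathbf x)=g_0+g_1(x_1)+g_2(x_2)+g_3(x_3)+g_{12}(x_1,x_2)+g_{23}(x_2,x_3).\tag{1}$$

The least squares fit $\hat\mu$ then estimates the best approximation $\mu^*$ to $\mu$ among all functions of this form. The terms of $\mu^*$ are made unique by requiring each to be orthogonal to all functions of a proper subset of its variables. The terms of $\hat\mu$ are made unique by the sample version of this requirement. Stone (1991, 1994) proved that $\hat\mu$ and its terms converge at a rate governed by the largest number $d$ of variables in a term, whatever the value of $M$.

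The assertion about the individual terms is the delicate one. The terms of $\hat\mu$ lie in random spaces that are not orthogonal to one another, while those of $\mu^*$ lie in different, nonrandom spaces. The existing proofs bound the angles within each family of spaces and then construct approximations from one family to the other.

These steps can be avoided. Take any spline of the form (1), with no side conditions, and integrate out $x_3$ with respect to Lebesgue measure. What remains is $g_{12}$ plus an additive spline in $x_1$ and $x_2$. Hence $g_{12}$ is determined by $g$ together with the least squares additive fit to $g_{12}$, and it is small when these two are small. The same holds for $g_{23}$ and then, after subtraction, for the terms of lower order. Since no side conditions are needed, this observation applies directly to the differences between the terms of $\hat\mu$ and ordinary, nonrandom spline approximations to the terms of $\mu^*$. What is left to bound is a few least squares fits to variables that are orthogonal to the regressors, and one second moment calculation handles them all.

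## 2. Statement of results

Throughout, $\mathbf X$ takes values in $\mathcal X=[0,1]^M$, $E(Y^2)<\infty$, and $\mu(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$. The data $(\mathbf X_i,Y_i)$, $1\le i\le n$, are independent copies of $(\mathbf X,Y)$.

**Condition 1.** For some constant $M_1\ge1$, the distribution of $\mathbf X$ has a density $f$ with $M_1^{-1}\le f\le M_1$ on $\mathcal X$.

We use the theoretical, empirical and Lebesgue (semi)norms

$$\|h\|^2=E[h^2(\mathbf X)],\qquad \|h\|_n^2=\frac1n\sum_i h^2(\mathbf X_i),\qquad \|h\|_0^2=\int_{\mathcal X}h^2(\mathbf x)\,d\mathbf x.$$

Orthogonality in the first two senses is written $\perp$ and $\perp_n$, and $\langle\cdot,\cdot\rangle_n$ is the empirical inner product.

Fix a nonempty family $\mathcal S$ of subsets of $\{1,\dots,M\}$ that contains all subsets of each of its members, and put $d=\max_{s\in\mathcal S}\#(s)$. The indices $r$ and $s$ always range over $\mathcal S$. Write $\mathcal H_s$ for the square integrable functions of the variables $x_l$, $l\in s$, identified when they agree almost everywhere, and put

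$$\mathcal H=\sum_s\mathcal H_s,\qquad \mathcal H_s^-=\sum_{r\subsetneq s}\mathcal H_r,\qquad \mathcal H_s^0=\{h\in\mathcal H_s:h\perp\mathcal H_s^-\}.$$

Here $\mathcal H_\emptyset$ consists of the constants and $\mathcal H_\emptyset^-=\{0\}$. The target $\mu^*$ is the member of $\mathcal H$ nearest to $\mu$ in the norm $\|\cdot\|$. Its components are defined by $\mu^*=\sum_s\mu_s^*$ with $\mu_s^*\in\mathcal H_s^0$. We do not assume that $\mu\in\mathcal H$.

Fix integers $m\ge0$ and $q<m$. Divide $[0,1]$ into $K=K_n$ cells of equal length, each containing its left endpoint and the last containing 1. Let $\mathcal B$ consist of the functions that are polynomials of degree at most $m$ on each cell and, when $q\ge0$, have $q$ continuous derivatives on $[0,1]$. Its dimension $J$ satisfies $K\le J\le(m+1)K$. Write $\mathcal G_s$ for the span of the products $\prod_{l\in s}b_l(x_l)$ with $b_l\in\mathcal B$, and put

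$$\mathcal G=\sum_s\mathcal G_s,\qquad \mathcal G_s^-=\sum_{r\subsetneq s}\mathcal G_r,\qquad \mathcal G_s^0=\{g\in\mathcal G_s:g\perp_n\mathcal G_s^-\}.$$

Call $\mathcal G$ *identifiable* if $\|\cdot\|_n$ is a norm on it. In that case $\hat\mu$ is the minimizer of $\sum_i[Y_i-g(\mathbf X_i)]^2$ over $g\in\mathcal G$, and its components are defined by $\hat\mu=\sum_s\hat\mu_s$ with $\hat\mu_s\in\mathcal G_s^0$. Lemma 1 shows that all these objects are well defined.

**Condition 2.** $J^d\log n=o(n)$.

**Theorem 1.** *Under Conditions 1 and 2, the probability that $\mathcal G$ is identifiable tends to one.*

It is therefore immaterial how the estimates are defined when identifiability fails.

**Condition 3.** $\sup_{\mathbf x}\operatorname{var}(Y\mid\mathbf X=\mathbf x)<\infty$.

**Theorem 2.** *Under Conditions 1–3,*

$$\sup_{\mathbf x\in\mathcal X}\operatorname{var}\big(\hat\mu_s(\mathbf x)\mid\mathbf X_1,\dots,\mathbf X_n\big)=O_P(J^d/n),\qquad s\in\mathcal S,$$

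*and the same bound holds for $\hat\mu$.*

Fix $\beta\in(0,1]$ and put $p=m+\beta$.

**Condition 4.** Each $\mu_s^*$ has continuous partial derivatives through order $m$. There is a constant $B$ such that each partial derivative $h$ of order $m$ satisfies $|h(\mathbf x)-h(\mathbf x')|\le B|\mathbf x-\mathbf x'|^\beta$ on $\mathcal X$.

**Theorem 3.** *Under Conditions 1, 2 and 4,*

$$\|\hat\mu_s-\mu_s^*\|+\|E(\hat\mu_s\mid\mathbf X_1,\dots,\mathbf X_n)-\mu_s^*\|=O_P\Big(J^{-p}+\sqrt{J^d/n}\Big),\qquad s\in\mathcal S,$$

*and the same bound holds with $\hat\mu$ and $\mu^*$ in place of $\hat\mu_s$ and $\mu_s^*$.*

Condition 2 is automatic when $J$ is of exact order $n^{1/(2p+d)}$, which gives the following.

**Corollary 1.** *Under Conditions 1 and 4, if $J$ is of exact order $n^{1/(2p+d)}$, then $\|\hat\mu-\mu^*\|$ and all the $\|\hat\mu_s-\mu_s^*\|$ are $O_P(n^{-p/(2p+d)})$.*

These statements contain Theorems 1–3 and Corollaries 1 and 2 of Stone (1991). That paper assumes $J^{d_1}=o(n^{1-\delta})$ for some $\delta>0$, where $d_1=\max_{r,s}\#(r\cup s)\ge d$. This implies Condition 2, and it confines the optimal rate to $p>(d_1-d)/2$. That paper also assumes that $E(Y^2\mid\mathbf X)$ is bounded, which Theorem 3 does not require. For the optimality of the rate see Stone (1982), and for the additive case see Stone (1985).

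The closest later work is Huang (1998). It replaces Stone's calculations with B-spline coefficients by projection arguments valid for general linear spaces, under a growth condition that for splines reads $J^{2d}=o(n)$. Cohen, Davenport and Leviatan (2013) and Belloni, Chernozhukov, Chetverikov and Kato (2015) use matrix concentration to analyze the whole least squares fit under conditions like Condition 2. Ferrere, Bousquet, Gamboa and Loubes (2026) describe the spaces $\mathcal H_s^0$ by a Riesz basis built from the marginal densities. Their estimates, and those of Ferrere, Gamboa and Loubes (2026) for additive models, use known or estimated densities and differ from the $\hat\mu_s$.

The shortest route to the theorems that we can assemble from this literature is Huang's argument combined with matrix concentration. To reach the components, it still takes three steps that go back to Stone (1991):

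- a bound on the angles among the spaces $\mathcal H_s^0$ (Stone's Lemma 1);
- a corresponding bound for the random spaces $\mathcal G_s^0$ (his Lemmas 6 and 8);
- the construction of an approximation to $\mu_s^*$ inside $\mathcal G_s^0$, which in turn requires bounding a spline by its projections onto the component spaces (his Lemma 13 and the end of the proof of his Lemma 12).

Lemma 2 below replaces all three, and this is the contribution of the present paper. Lemmas 3–5 are known facts of the kind that the earlier proofs also need. We prove them from first principles, so that none of the cited results is used in Section 3.

## 3. Proofs

Several ingredients are borrowed. Stone (1991) isolates a maximal component by eliminating the other variables, and he passes to Lebesgue measure to prove uniqueness. Proving stability for arbitrary right sides and then inserting the residuals of an approximate solution is a familiar pattern in numerical analysis. Lemma 4 is a matrix Chernoff bound [Ahlswede and Winter (2002), Tropp (2012)], applied as in Cohen, Davenport and Leviatan (2013). The calculation behind (7) appears in that paper and, in other forms, in Stone (1991) and Huang (1998). The induction in Lemma 5 follows Chapter XII of de Boor (1978).

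Condition 1 is in force from now on. Let $A_s$ be the operator that integrates out the variables $x_l$, $l\notin s$, with respect to Lebesgue measure. It is the orthogonal projection onto $\mathcal H_s$ for the norm $\|\cdot\|_0$. By Fubini's theorem $A_sA_r=A_{s\cap r}$, and inspection of products shows that $A_s\mathcal G_r\subset\mathcal G_{s\cap r}$. Consequently

$$A_s\mathcal H_r\subset\mathcal H_s^-\quad\text{and}\quad A_s\mathcal G_r\subset\mathcal G_s^-\qquad\text{unless } r\supseteq s.\tag{2}$$

The first lemma serves only to justify the definitions.

**Lemma 1.** *The space $\mathcal H$ is closed and is the direct sum of the $\mathcal H_s^0$. If $\mathcal G$ is identifiable, it is the direct sum of the $\mathcal G_s^0$.*

**Proof.** The operator $\prod_s(I-A_s)$ has commuting factors, so it annihilates $\mathcal H$. Expanding the product shows that any function it annihilates is in $\mathcal H$. Thus $\mathcal H$ is closed for $\|\cdot\|_0$, and hence for the equivalent norm $\|\cdot\|$. The same argument applies to $\mathcal H_s^-$. Therefore $\mathcal H_s=\mathcal H_s^0+\mathcal H_s^-$, and induction on $\#(s)$ gives $\mathcal H=\sum_s\mathcal H_s^0$.

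Suppose $\sum_r h_r=0$, where the $h_r\in\mathcal H_r^0$ are not all zero, and take $s$ maximal with $h_s\neq0$. Applying $A_s$ and using (2), we get $h_s\in\mathcal H_s^-$. Then $h_s\perp h_s$, a contradiction. The proof for the finite-dimensional space $\mathcal G$ is the same, with $\perp_n$ in place of $\perp$. □

Let $\Omega_n$ be the event, determined by $\mathbf X_1,\dots,\mathbf X_n$, that

$$(2M_1)^{-1}\|g\|_0^2\le\|g\|_n^2\le2M_1\|g\|_0^2\qquad\text{for all } g\in\mathcal G.\tag{3}$$

On $\Omega_n$ the space $\mathcal G$ is identifiable. Let $Q$ and $Q_s$ denote least squares fitting by $\mathcal G$ and $\mathcal G_s^-$, respectively. These are orthogonal projections for $\langle\cdot,\cdot\rangle_n$, and they apply to any variable that has a value at each observation. In particular, $\hat\mu=QY$ and $Q_s\hat\mu_s=0$. Put $M_2=(1+2M_1)^{\#(\mathcal S)}$.

**Lemma 2.** *On $\Omega_n$, for arbitrary $g_s\in\mathcal G_s$, $s\in\mathcal S$, with sum $g$,*

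$$\sum_s\|g_s\|_n\le M_2\Big(\|g\|_n+\sum_s\|Q_sg_s\|_n\Big).\tag{4}$$

**Proof.** By (2), the function $A_s(g-\sum_{r\supsetneq s}g_r)$ differs from $g_s$ by a member of $\mathcal G_s^-$, which $I-Q_s$ annihilates. Hence

$$g_s=Q_sg_s+(I-Q_s)A_s\Big(g-\sum_{r\supsetneq s}g_r\Big).\tag{5}$$

Since $A_s$ maps $\mathcal G$ into itself and does not increase $\|\cdot\|_0$, (3) gives $\|A_su\|_n\le2M_1\|u\|_n$ for $u\in\mathcal G$. Thus

$$\|g_s\|_n\le\|Q_sg_s\|_n+2M_1\Big(\|g\|_n+\sum_{r\supsetneq s}\|g_r\|_n\Big).$$

Start with the quantity in parentheses in (4), and add the terms $\|g_s\|_n$ to it one at a time, in order of decreasing $\#(s)$. By the last inequality, each addition multiplies the running total by at most $1+2M_1$. □

Since norms on a finite-dimensional space are equivalent, there is a constant $c\ge1$ such that $\max_{[0,1]}b^2\le c\int_0^1b^2$ for all polynomials $b$ of degree at most $m$. Put $L=\#(\mathcal S)(cJ)^d$.

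**Lemma 3.** *If $\psi_1,\dots,\psi_N\in\mathcal G$ are orthonormal for $\|\cdot\|_0$, then $\sum_j\psi_j^2\le L$ on $\mathcal X$. In particular, $\dim\mathcal G\le L$, and $g^2\le L\|g\|_0^2$ on $\mathcal X$ for $g\in\mathcal G$.*

**Proof.** Rescaling the cell that contains $x$ gives $b^2(x)\le cJ\int_0^1b^2$ for $b\in\mathcal B$. Let $\phi_1=1,\phi_2,\dots,\phi_J$ be an orthonormal basis of $\mathcal B$ in $L_2[0,1]$. The choice $b=\sum_j\phi_j(x)\phi_j$ yields $\sum_j\phi_j^2(x)\le cJ$.

The products $\prod_{l=1}^M\phi_{j_l}(x_l)$ are orthonormal. Those with $j_l=1$ for all $l\notin s$ span $\mathcal G_s$, and their squares sum to at most $(cJ)^{\#(s)}$. Taking the union over $s$, we obtain an orthonormal basis of $\mathcal G$ whose squares sum to at most $L$. This sum is the same for every orthonormal basis, and $\psi_1,\dots,\psi_N$ can be extended to one. The last two assertions follow by integrating and by taking $N=1$. □

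**Lemma 4.** $P(\Omega_n^c)\le2L\exp\{-n/(8M_1L)\}$.

**Proof.** For a symmetric matrix $W$, a vector $v$ with $|v|\le1$, and real $t$,

$$\operatorname{tr}e^{W+tvv^T}\le\operatorname{tr}e^W+(e^t-1)\,v^Te^Wv.\tag{6}$$

This follows from the inequality of Golden (1965) and Thompson (1965), but it can be checked directly. Put $W_t=W+tvv^T$ and $w(t)=v^Te^{W_t}v$. The differentiation formula $\frac d{dt}e^{W_t}=\int_0^1e^{uW_t}vv^Te^{(1-u)W_t}\,du$ gives $\frac d{dt}\operatorname{tr}e^{W_t}=w(t)$ and

$$w'(t)=\int_0^1\big(v^Te^{uW_t}v\big)\big(v^Te^{(1-u)W_t}v\big)\,du\le w(t).$$

The last step uses $v^Te^{uW_t}v\le w(t)^u$ for $0<u<1$, which is Hölder's inequality in an eigenbasis of $W_t$. Thus $w(t)\le e^tw(0)$ for $t\ge0$ and $w(t)\ge e^tw(0)$ for $t\le0$. Integration gives (6) in both cases.

Now let $\psi_1,\dots,\psi_N$ be a basis of $\mathcal G$ that is orthonormal for $\|\cdot\|_0$. Put $v_i=L^{-1/2}(\psi_j(\mathbf X_i))_{j\le N}$ and $S_k=\sum_{i\le k}v_iv_i^T$. By Lemma 3, $|v_i|\le1$ and $N\le L$. For $g=\sum_jb_j\psi_j$,

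$$\|g\|_0^2=|b|^2,\qquad\|g\|^2=L\,b^TE(v_1v_1^T)b,\qquad\|g\|_n^2=(L/n)\,b^TS_nb.$$

So the eigenvalues of $E(v_1v_1^T)$ lie between $1/(M_1L)$ and $M_1/L$. Apply (6) with $t=\pm1$, $W=tS_{k-1}$ and $v=v_k$. By independence,

$$E\operatorname{tr}e^{S_k}\le\Big(1+\frac{(e-1)M_1}{L}\Big)E\operatorname{tr}e^{S_{k-1}},\qquad E\operatorname{tr}e^{-S_k}\le\Big(1-\frac{1-e^{-1}}{M_1L}\Big)E\operatorname{tr}e^{-S_{k-1}}.$$

Hence $E\operatorname{tr}e^{S_n}\le Le^{(e-1)M_1n/L}$ and $E\operatorname{tr}e^{-S_n}\le Le^{-(1-1/e)n/(M_1L)}$. If (3) fails, then $S_n$ has an eigenvalue above $2M_1n/L$ or below $n/(2M_1L)$. By Markov's inequality,

$$P(\Omega_n^c)\le Le^{-(3-e)M_1n/L}+Le^{-(1/2-1/e)n/(M_1L)}.$$

Both $3-e$ and $1/2-1/e$ exceed $1/8$, and $M_1\ge1$. □

Under Condition 2 we have $L=o(n/\log n)$, so $P(\Omega_n)\to1$. This proves Theorem 1.

**Proof of Theorem 2.** Fix a design in $\Omega_n$, a set $s$ and a point $\mathbf x$. The estimate computed from a response vector $y\in\mathbb R^n$ is linear in $y$, say $\hat\mu_s(\mathbf x)=\sum_iw_iy_i$. Since $Q_r\hat\mu_r=0$ for all $r$, Lemma 3, (3) and Lemma 2 give

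$$\Big(\sum_iw_iy_i\Big)^2\le2M_1L\|\hat\mu_s\|_n^2\le2M_1M_2^2L\|\hat\mu\|_n^2\le\frac{2M_1M_2^2L}{n}\sum_iy_i^2.$$

Taking $y=w$ shows that $\sum_iw_i^2\le2M_1M_2^2L/n$, whatever $\mathbf x$ may be. The conditional variance of $\hat\mu_s(\mathbf x)$ is $\sum_iw_i^2\operatorname{var}(Y_i\mid\mathbf X_i)$, so Condition 3 yields the bound for $\hat\mu_s$. Adding standard deviations yields the bound for $\hat\mu$. □

**Lemma 5.** *Under Condition 4, there are nonrandom $a_s\in\mathcal G_s$ with $\|\mu_s^*-a_s\|=O(J^{-p})$.*

**Proof.** Let $\mathcal B^j$ be defined as $\mathcal B$ is, with $(j,j-1)$ in place of $(m,q)$, so that $\mathcal B^m\subset\mathcal B$. We claim that if $h$ is a function on $[0,1]$ with $|h^{(j)}(x)-h^{(j)}(x')|\le B|x-x'|^\beta$, then $h$ is uniformly within $j!\,BK^{-j-\beta}$ of a member of $\mathcal B^j$.

For $j=0$, use the value of $h$ at the left endpoint of each cell. For $j\ge1$, induction provides $b\in\mathcal B^{j-1}$ with $|h'-b|\le\varepsilon=(j-1)!\,BK^{1-j-\beta}$. Then $u(x)=h(x)-\int_0^xb$, extended by $u(1)$ for $x>1$, has Lipschitz constant at most $\varepsilon$. Apply the moving average $w\mapsto K\int_x^{x+1/K}w$ to the step function $u(\lfloor Kx\rfloor/K)$ a total of $j$ times. Each application keeps the knots and raises the degree and the smoothness by one, so the result $\tilde u$, restricted to $[0,1]$, is in $\mathcal B^j$. Moreover $|\tilde u-u|\le j\varepsilon/K$, because $\tilde u(x)$ averages values of $u$ at points within $j/K$ of $x$. The spline $\tilde u(x)+\int_0^xb$ establishes the claim.

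Let $T_l$ be the orthogonal projection of $L_2[0,1]$ onto $\mathcal B$, acting in the variable $x_l$, and put $a_s=(\prod_{l\in s}T_l)\mu_s^*$. Each $T_l$ is a contraction for $\|\cdot\|_0$. Telescoping, and applying the claim with the other variables held fixed, we get

$$\|\mu_s^*-a_s\|_0\le\sum_{l\in s}\|\mu_s^*-T_l\mu_s^*\|_0\le d\,m!\,BK^{-p}.$$

The lemma follows from Condition 1 and $K\ge J/(m+1)$. □

**Proof of Theorem 3.** Let $V$ be a nonrandom subspace of $\mathcal G$, and let $Z$ be a square integrable function of $(\mathbf X,Y)$ with $E[Zg(\mathbf X)]=0$ for all $g\in V$. Then the least squares fit $\hat Z$ to $Z$ in $V$ satisfies

$$E\big(1_{\Omega_n}\|\hat Z\|_n^2\big)\le2M_1L\,E(Z^2)/n.\tag{7}$$

To see this, let $(\psi_j)$ be a basis of $V$ that is orthonormal for $\|\cdot\|_0$, and put $R=(\sum_j\langle Z,\psi_j\rangle_n^2)^{1/2}$. By the Schwarz inequality, $\|\hat Z\|_n^2=\langle Z,\hat Z\rangle_n\le R\|\hat Z\|_0$, so $\|\hat Z\|_n^2\le2M_1R^2$ on $\Omega_n$. Each $\langle Z,\psi_j\rangle_n$ is an average of independent variables with mean zero. Hence $E(R^2)=n^{-1}E[Z^2\sum_j\psi_j^2(\mathbf X)]$, and Lemma 3 gives (7).

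Now take $a_s$ from Lemma 5, and put $\rho_s=\mu_s^*-a_s$ and $g_s=\hat\mu_s-a_s\in\mathcal G_s$. On $\Omega_n$, the relations $\hat\mu=QY$, $Qa_s=a_s$ and $Q_s\hat\mu_s=0$ give

$$\sum_sg_s=Q(Y-\mu^*)+\sum_sQ\rho_s,\qquad Q_sg_s=Q_s\rho_s-Q_s\mu_s^*.$$

Therefore, by Lemma 2,

$$\sum_s\|g_s\|_n\le M_2\Big(\|Q(Y-\mu^*)\|_n+\sum_s\|Q_s\mu_s^*\|_n+2\sum_s\|\rho_s\|_n\Big).\tag{8}$$

By the definition of $\mu^*$, (7) applies to $Z=Y-\mu^*(\mathbf X)$ with $V=\mathcal G\subset\mathcal H$. By the definition of $\mathcal H_s^0$, it applies to $Z=\mu_s^*(\mathbf X)$ with $V=\mathcal G_s^-\subset\mathcal H_s^-$. For the remaining terms of (8), $E\|\rho_s\|_n^2=\|\rho_s\|^2=O(J^{-2p})$, since $\rho_s$ is nonrandom. Finally, $\hat\mu_s-\mu_s^*=g_s-\rho_s$, and $\|g_s\|^2\le2M_1^2\|g_s\|_n^2$ on $\Omega_n$. We conclude that

$$E\big(1_{\Omega_n}\|\hat\mu_s-\mu_s^*\|^2\big)=O(J^{-2p}+J^d/n),\qquad s\in\mathcal S.\tag{9}$$

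Because $\Omega_n$ is determined by the design, Jensen's inequality shows that (9) remains true with $E(\hat\mu_s\mid\mathbf X_1,\dots,\mathbf X_n)$ in place of $\hat\mu_s$. Markov's inequality and $P(\Omega_n)\to1$ give the assertion for the components, and summing over $s$ gives it for $\hat\mu$. □
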